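# A Short Correctness Proof for Local Causal Discovery with Linear non-Gaussian Cyclic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The Local ISA-LiNG algorithm of Dai et al. (2024) recovers the causal effects around a target variable from its Markov blanket, even in the presence of feedback. Its correctness proof combines the uniqueness theorem for independent subspace analysis (ISA), the construction of a reference ISA solution, and a comparison of block permutations. In this work, we give a proof that needs none of these steps. It uses the Darmois–Skitovitch theorem once and the Cauchy–Binet formula once, and it determines the output of the algorithm for every model, with no moment or genericity condition. The original theorem follows under the invertibility assumption made in its proof. A four-variable example shows that this assumption cannot be omitted.

## 1 INTRODUCTION

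Non-Gaussian noise makes linear causal models largely identifiable. When all variables are observed, independent component analysis (ICA) recovers the structural equations up to order and scale (Comon, 1994). What remains is to decide which equation is solved for which variable. Acyclic models allow one choice (Shimizu et al., 2006), whereas cyclic models allow several, and these form an equivalence class (Lacerda et al., 2008).

Dai et al. (2024) carried this approach over to a single target and its Markov blanket. The omitted variables act as confounders, so they replace ICA by ISA. Their main result, Theorem 3, says that the algorithm lists the weighted edges into the target and its children for every model in the class. The proof first shows, by a rank and nullity analysis, that one particular matrix is an ISA solution. It then reaches all other solutions through the uniqueness theorem of Theis (2006). Finally, it compares entrywise and blockwise admissible permutations by a generalized Laplace expansion, and reads off the edges from a Schur complement.

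Later work has clarified the global picture. Sharifian et al. (2025) describe the class by perfect matchings, and Drton et al. (2025) derive it from the Darmois–Skitovitch theorem. Oh et al. (2026) combine that theorem with a rank argument to recover strongly connected components. Dai et al. (2026) characterize equivalent graphs with latent variables through overcomplete ICA and rank constraints. These results answer different questions, and we know of no other proof of the local theorem.

**Contributions.** We prove the local theorem with three short lemmas that compare the computed demixing matrix directly with the structural equations. The new step is a Cauchy–Binet expansion that turns an admissible local ordering into a global model. Applying Darmois–Skitovitch to the product of a demixing and a mixing matrix is the classical idea of Comon (1994). The matrix $A_{S,S}^{-1}$ below, and the calculation of its rows in Lemma 3, come from Dai et al. (2024).

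We also settle the scope of the theorem. Its printed statement omits an invertibility assumption that enters in its proof, and read without that assumption it is false (Example 2). Our Theorem 1 gives the exact output with no such assumption, and so covers every case in which the printed statement is true.

## 2 PROBLEM SETUP

### 2.1 Notations, Definitions, and the Goal

A linear non-Gaussian (LiNG) model on $V=[d]$ is a system $X=BX+E$. The matrix $B$ has zero diagonal, $M:=I-B$ is invertible, and the noises $E_k$ are mutually independent and non-Gaussian. Constants count as Gaussian. With $A:=M^{-1}$,

$$MX=E,\qquad X=AE.$$

The graph has an edge $j\to r$ when $B_{r,j}\ne0$, and its cycles may intersect. Subscripts select submatrices, a colon selects all indices, and $e_r$ is a standard basis vector.

Fix a target $T$. The set $R$ consisting of $T$ and its children is the support of the column $M_{:,T}$. The set $S$ consisting of $T$ and its Markov blanket is the union of the supports of the rows $M_{r,:}$, $r\in R$. Number the vertices so that $S=[m]$, and put $H:=V\setminus S$. Then

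$$R\subseteq S,\qquad M_{R,H}=0. \tag{1}$$

The goal is to recover from $X_S$ the weighted edge set

$$K(B):=\{(j\to r,\ B_{r,j}):\ r\in R,\ B_{r,j}\neq0\}.$$

### 2.2 The Global Equivalence Class

Reorder the rows of $M$ so that the diagonal has no zeros, and rescale them so that it consists of ones. If $M'$ is the result, put $B':=I-M'$. The matrices $B'$ obtained in this way form the *equivalence class* $\mathcal B$.

Each member is a LiNG model for the same $X$, with reordered and rescaled noises. Each also has the same $S$, because the union of the supports of the rows that involve $X_T$ is unchanged. Any member can therefore play the role of $B$ below.

## 3 LOCAL LING DISCOVERY

We first recall the algorithm. We then define when an ISA solution is *aligned* with a model, and show how to pass from either one to an aligned partner. Correctness follows by inspecting an aligned pair. The proofs are in Appendix A.

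### 3.1 Independent Subspace Analysis and the Algorithm

A random vector is *irreducible* if no invertible linear map splits it into two independent vectors of positive dimension. For an invertible $m\times m$ matrix $W$, let $\Gamma_W$ be the finest partition of the coordinates of $WX_S$ into mutually independent *blocks*. It exists because the common refinement of two such partitions is another one.

The matrix $W$ is an *ISA solution* if all its blocks are irreducible. This is the usual notion, since a partition into independent irreducible blocks is necessarily the finest. Any $W$ that maximizes $|\Gamma_W|$ is a solution, and reordering the rows of a solution gives another one.

**Definition 1.** A matrix $W$ is *admissible* if $W_{J,J}$ is invertible for every $J\in\Gamma_W$. A model $B$ is *regular* if $A_{S,S}^{-1}$ exists and is admissible.

Regularity is the invertibility assumption of Dai et al. (2024, Appendix D.4). Their algorithm reads as follows in our notation.

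> **Algorithm 1** (Local ISA-LiNG; Dai et al., 2024)
>
> 1. Compute an ISA solution of $X_S$.
> 2. For each admissible row reordering $W$ of this solution, assert that $\{r\}\in\Gamma_W$ whenever $W_{r,T}\ne0$, and form
> $$\widehat K(W):=\{(j\to r,\ -W_{r,j}/W_{r,r}):\ W_{r,T}\ne0,\ j\ne r,\ W_{r,j}\ne0\}.$$
> 3. Return the collection $\mathcal K$ of all these sets.

### 3.2 Aligning ISA Solutions with Models

How does an ISA solution $W$ relate to a model $B$? Put $Q:=WA_{S,:}$. Then

$$WX_S=QE,\qquad QM_{:,S}=W,\qquad QM_{:,H}=0. \tag{2}$$

Coordinates of $QE$ in different blocks are independent. By the Darmois–Skitovitch theorem they share no noise term, that is,

$$\text{each column of } Q \text{ is supported within one block of }\Gamma_W. \tag{3}$$

**Definition 2.** An ISA solution $W$ is *aligned* with $B$ if $Q_{:,S}=WA_{S,S}$ is invertible and block diagonal with respect to $\Gamma_W$.

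**Lemma 1** (From a model to an ordering). *If $A_{S,S}$ is invertible, every ISA solution has a row reordering aligned with $B$.*

The opposite direction is the main step. An ordering concerns only $m$ rows, while a model must assign an equation to all $d$ variables.

**Example 1.** Take the cycle $1\to2\to4\to3\to1$ with all weights equal to $a\in(0,1)$. For $T=1$ we have $S=\{1,2,3\}$. One admissible solution is

$$W=\begin{bmatrix}-a&1&0\\0&-a^2&1\\1&0&-a\end{bmatrix},\qquad WX_S=\begin{bmatrix}E_2\\E_3+aE_4\\E_1\end{bmatrix}.$$

For $j=1,2,3$, the sum $W_{j,j}=\sum_kQ_{j,k}M_{k,j}$ has its nonzero term at $k=2,4,1$ respectively. So we solve equations $2,4,1$ for $X_1,X_2,X_3$. The leftover equation $3$ can be solved for the hidden variable $X_4$, and the result is the reversed cycle. ∎

Cauchy–Binet makes the same selection for blocks of any size, and the leftover equations always fit the hidden variables.

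**Lemma 2** (From an ordering to a model). *Every admissible ISA solution is aligned with some member of $\mathcal B$.*

### 3.3 Local Identification from Alignment

**Lemma 3.** *Suppose the ISA solution $W$ is aligned with $B$.*

*(a) The matrix $A_{S,S}^{-1}$ is an ISA solution with partition $\Gamma_W$. Moreover, $W$ is admissible if and only if $B$ is regular.*

*(b) The assertions of Algorithm 1 hold for $W$, and $\widehat K(W)=K(B)$.*

Together, the three lemmas give the main result.

**Theorem 1** (Correctness of Local ISA-LiNG). *For every LiNG model, every target and every choice of ISA solution, no assertion of Algorithm 1 fails, and*

$$\mathcal K=\{K(B'):\ B'\in\mathcal B,\ B'\text{ regular}\}. \tag{4}$$

*In particular, when the members of $\mathcal B$ are regular,*

$$\mathcal K=\{K(B'):\ B'\in\mathcal B\}. \tag{5}$$

Equation (5) is Theorem 3 of Dai et al. (2024). By (4), it holds exactly when each set $K(B')$ is attained by a regular member.

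Lemmas 1 and 3(a) do not use that $S$ comes from a Markov blanket. They therefore also yield Theorem 2 of that paper: for any vertex set $S$, the matrix $A_{S,S}^{-1}$ is an ISA solution whenever it exists.

### 3.4 The Role of Regularity

A model is *stable* if $B^t\to0$. It is *weakly stable* if all principal minors of $I-B$ are nonzero (Hyttinen et al., 2012). The next two results describe the scope of (5). Neither is needed to prove Theorem 1.

**Proposition 1.** *Weakly stable models are regular. On any fixed graph, all members of $\mathcal B$ are weakly stable for Lebesgue-almost every choice of edge weights. If the cycles of the graph are vertex-disjoint, in particular if there are none, this holds for every LiNG model on the graph.*

Could (5) hold with no assumption, or with regularity of the true model alone? It cannot, for this or any other method that sees only $X_S$.

**Example 2.** Let $T=1$ and

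$$X_1=X_3+E_1,\quad X_2=X_1+2X_3+E_2,\quad X_3=X_4-cX_2+E_3,\quad X_4=cX_2+E_4.$$

For every $c$ we have $\det M=1$, $S=\{1,2,3\}$ and $X_3=E_3+E_4$. Thus $X_S$ does not depend on $c$. At $c=0$ the graph is acyclic and $\mathcal B=\{B\}$. Hence, for every $c$, the algorithm returns a single set, with edges $3\to1$, $1\to2$ and $3\to2$.

Now take $c=1/10$. Equations $2,3,1,4$ can be solved for $X_1,X_2,X_3,X_4$ respectively. This gives a member of $\mathcal B$ with the edge $1\to3$, so (5) fails. The true model is nevertheless stable and weakly stable, and for suitable noises it is faithful to its graph (Appendix B.2). ∎

## 4 CONCLUSION

We have reduced the correctness of Local ISA-LiNG to the factorization $W=QM_{:,S}$, in which each column of $Q$ meets at most one block. Expanding the diagonal blocks of this product selects the equations of a global model. The argument shows that every returned edge set belongs to an equivalent model, and it identifies exactly which edge sets are returned. It concerns the population algorithm only, and does not address the stability filter or the regression-based variant of Dai et al. (2024).

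# Supplementary Materials

## A PROOFS OF MAIN RESULTS

We use three classical facts.

- **Darmois–Skitovitch** (Darmois, 1953; Skitovitch, 1953). If $E_1,\dots,E_d$ are independent and $\sum_k a_kE_k$ is independent of $\sum_k b_kE_k$, then $E_k$ is Gaussian whenever $a_kb_k\ne0$. This is used only for (3).
- **Leibniz.** The rows of an invertible matrix can be reordered so that its diagonal has no zeros, because some term of its determinant is nonzero.
- **Cauchy–Binet** (Horn and Johnson, 2013, §0.8). If $Y$ is $k\times d$ and $N$ is $d\times k$, then $\det(YN)=\sum_{|L|=k}\det Y_{:,L}\,\det N_{L,:}$.

### A.1 Proof of Lemma 1

The matrix $Q_{:,S}=WA_{S,S}$ is invertible. Reorder the rows of $W$ so that $Q_{:,S}$ has no zeros on its diagonal. By (3), its $j$-th column is then supported in the block containing $j$, so it is block diagonal. ∎

### A.2 Proof of Lemma 2

For each $J\in\Gamma_W$, the matrix $W_{J,J}=Q_{J,:}M_{:,J}$ is invertible. By Cauchy–Binet, there is a set $L_J\subseteq V$ of size $|J|$ such that

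$$Q_{J,L_J}\quad\text{and}\quad M_{L_J,J}\quad\text{are both invertible.}$$

The columns of $Q$ indexed by $L_J$ are nonzero on $J$, so by (3) they vanish outside $J$. Hence the sets $L_J$ are disjoint, and for their union $L$ the matrix $Q_{:,L}$ is invertible.

Put $L_H:=V\setminus L$. The square matrix $M_{L_H,H}$ is also invertible. Indeed, if $M_{L_H,H}\,x=0$, then (2) gives

$$0=QM_{:,H}\,x=Q_{:,L}M_{L,H}\,x.$$

Thus $M_{L,H}\,x=0$, so $M_{:,H}\,x=0$ and $x=0$.

For each $J\in\Gamma_W\cup\{H\}$, move the rows $L_J$ of $M$ to the positions $J$. Since $M_{L_J,J}$ is invertible, we can order them so that the diagonal has no zeros. Rescaling gives a member $B'\in\mathcal B$. The columns of $A=M^{-1}$, and hence of $Q$, undergo the same moves with the reciprocal scaling. So for $J\in\Gamma_W$, the columns $J$ of the new $Q$ vanish outside the rows $J$ and form an invertible matrix on those rows. That is, $W$ is aligned with $B'$. ∎

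### A.3 Proof of Lemma 3

Put $U:=A_{S,S}^{-1}$, which exists by alignment. Then $W=Q_{:,S}U$, so

$$W_{J,:}=Q_{J,J}\,U_{J,:}\quad\text{with }Q_{J,J}\text{ invertible, for each }J\in\Gamma_W. \tag{6}$$

(a) Invertible maps within blocks preserve independence and irreducibility, so $U$ is an ISA solution with partition $\Gamma_W$. By (6), $W_{J,J}$ is invertible exactly when $U_{J,J}$ is.

(b) Let $r\in R$. From $MA=I$ and (1) we get $M_{r,S}A_{S,S}=e_r^\top$, so $U_{r,:}=M_{r,S}$. The $r$-th coordinate of

$$UX_S=E_S+UA_{S,H}E_H$$

is therefore $M_{r,S}X_S=E_r$, and no other coordinate involves $E_r$. Irreducibility forces $\{r\}$ to be a block. Consequently

$$W_{r,:}=Q_{r,r}M_{r,S},\qquad Q_{:,r}=Q_{r,r}e_r,\qquad Q_{r,r}\neq0.$$

By (2), the column $W_{:,T}=QM_{:,T}=\sum_{r\in R}M_{r,T}Q_{r,r}e_r$ has support exactly $R$. So the algorithm inspects precisely the rows in $R$, and its assertions hold. For $r\in R$ and $j\in S\setminus\{r\}$, it finds $-W_{r,j}/W_{r,r}=B_{r,j}$. By (1), no edge enters $R$ from $H$, so $\widehat K(W)=K(B)$. ∎

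### A.4 Proof of Theorem 1

Let $W$ be an admissible reordering. By Lemma 2, it is aligned with some $B'\in\mathcal B$. By Lemma 3, the assertions hold, $B'$ is regular, and $\widehat K(W)=K(B')$.

Conversely, let $B'\in\mathcal B$ be regular. By Lemma 1, some reordering $W$ is aligned with $B'$. By Lemma 3, $W$ is admissible and $\widehat K(W)=K(B')$. ∎

## B DETAILS ON REGULARITY

### B.1 Proof of Proposition 1

For an invertible matrix $N$, Jacobi's identity reads $\det\big((N^{-1})_{J,J}\big)=\det N_{J^c,J^c}/\det N$ (Horn and Johnson, 2013, §0.8). So having no zero principal minor is preserved by inversion, as well as by taking principal submatrices. The property thus passes from $M$ to $A$, to $A_{S,S}$, and to $A_{S,S}^{-1}$. This proves the first claim.

The members of $\mathcal B$ arise from the permutations $\sigma$ with $M_{\sigma(j),j}\ne0$ for all $j$, a condition that depends only on the graph. The principal minor of the corresponding $M'$ on a set $J$ is a nonzero multiple of $\det M_{\sigma(J),J}$. This determinant is a polynomial in the edge weights, to which a bijection $\tau:J\to\sigma(J)$ contributes $\pm\prod_{j:\tau(j)\ne j}B_{\tau(j),j}$. A nonzero monomial of this form determines $\tau$, and the monomial for $\tau=\sigma|_J$ is nonzero. Hence the polynomial is nonzero and vanishes only on a null set. There are finitely many pairs $(\sigma,J)$, so the second claim follows.

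If the cycles are vertex-disjoint, each strongly connected component is a vertex or a single cycle, and $M$ is block triangular along these components. Each nontrivial orbit of $\sigma$ is a cycle of the graph. So $M'$ is block triangular along the same components, with some cycles reversed. Its diagonal blocks are invertible because $M'$ is. A proper principal submatrix of such a block has an acyclic graph, and hence determinant one. Every principal minor of $M'$ is a product of these nonzero numbers. ∎

### B.2 Verification of Example 2

**Stability.** The graph has four cycles, with weight products $\pm c$ and $\pm2c$, and all pass through vertex $2$. For $|z|\le1$, each principal minor of $I-zB$ therefore differs from $1$ by at most $6c<1$. Hence the model is stable and weakly stable.

**Faithfulness.** First take standard Gaussian noises. The covariance matrix is

$$\Sigma=\begin{bmatrix}3&7&2&7c+1\\7&20&6&20c+3\\2&6&2&6c+1\\7c+1&20c+3&6c+1&20c^2+6c+1\end{bmatrix},$$

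which has no zero entry at $c=1/10$. Conditioning on one variable gives no zero either:

| $k$ | pairs $ij$ | $\Sigma_{ij}\Sigma_{kk}-\Sigma_{ik}\Sigma_{jk}$ |
|---|---|---|
| 1 | 23, 24, 34 | $4,\ \ 11c+2,\ \ 4c+1$ |
| 2 | 13, 14, 34 | $-2,\ \ -1,\ \ 2$ |
| 3 | 12, 14, 24 | $2,\ \ 2c,\ \ 4c$ |
| 4 | 12, 13, 23 | $c+4,\ \ (1-2c)(1+c),\ \ 3-2c$ |

The entries $12,13,14,23,24,34$ of $\Sigma^{-1}=M^\top M$ are $-1,\,1,\,0,\,c-2,\,-2c,\,-1$. So the only conditional independence is that of $X_1$ and $X_4$ given $(X_2,X_3)$. It is a d-separation, because $1$ and $4$ are nonadjacent and have no common child.

Now give each noise the non-Gaussian law $(1-\varepsilon)\mathcal N(0,1)+\varepsilon\,\mathcal N(0,2)$, where $0<\varepsilon<1$. All marginal densities of $X$ are continuous in their arguments and polynomial in $\varepsilon$. A conditional independence is a pointwise identity between products of these densities. If it fails at $\varepsilon=0$, it therefore fails for all small $\varepsilon$. There are finitely many such statements, so the model is faithful for all sufficiently small $\varepsilon>0$. ∎
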